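\documentclass[11pt,a4paper]{amsart}
\usepackage[top=4cm,bottom=4cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Short Proofs of Two Bounds for Codes over Rings]{On Short Proofs
  of Two Bounds for Codes over Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Gassner, Greferath, Rosenthal and Weger proved a Johnson bound for
  the homogeneous weight on a finite Frobenius ring. Their proof
  relies on an inequality of Greferath and O'Sullivan, whose approach
  to this weight is based on generating characters.

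  We derive the same bound directly from the two axioms of a
  homogeneous weight, by one orthogonality argument and one
  application of the Cauchy-Schwarz inequality. Neither characters nor
  the structure theory of rings are needed. We also give a short proof
  of the same authors' Plotkin bound for the overweight on a finite
  local ring that is not a field. In both bounds the code may be
  non-linear.
\end{abstract}

\maketitle

\section{Introduction}

The work of Nechaev \cite{ne89} and of Hammons et al.~\cite{hamm94}
showed that some of the best non-linear binary codes come from linear
codes over $\mathbb{Z}_4$, with distances measured by the Lee weight.
This raised the question of what should replace the Lee weight on
other rings. The established answer is the homogeneous weight, due to
Constantinescu and Heise \cite{heise} for the rings $\mathbb{Z}_m$ and
extended in \cite{gs00,hn99}. A more recent one is the overweight,
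studied by Gassner, Greferath, Rosenthal and Weger \cite{ggrw}.

Two theorems are proved in \cite{ggrw}: a Plotkin bound for the
overweight on finite local rings with non-zero maximal ideal, and a
Johnson bound for the homogeneous weight on finite Frobenius rings.
The second is obtained by rearranging an estimate for sums of
distances, which is quoted from Greferath and O'Sullivan
\cite[Corollary 3.3]{gr04}. The approach of \cite{gr04} is built on
Honold's expression for the weight as a character sum \cite{ho01}, and
this in turn needs the theorem that a finite Frobenius ring has a
generating character \cite{wood}. Pyka and Weger \cite{pw26} recently
gave a proof without characters of the related Plotkin bound for the
homogeneous weight, in the case of linear codes over chain rings.

The purpose of this note is to prove the Johnson bound without any of
these results. Let $w$ be a homogeneous weight of average value
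$\gamma$. Its first axiom says that $\gamma-w$ is a linear combination
of indicator functions of left ideals. Its second axiom says that
$\gamma-w$ is orthogonal to the indicator function of every non-zero
left ideal. It follows in a few lines that the inner products between
translates of $\gamma-w$ are given, up to a positive factor, by
$\gamma-w$ itself. The Johnson bound is then the Cauchy-Schwarz
inequality for these translates.

The identity for the inner products is known: it is a special case of
a correlation formula of Honold \cite[Proposition 4]{ho14}. Passing
from codewords to Euclidean vectors is also a familiar way to prove
the Plotkin and Johnson bounds in the Hamming metric, see Agrell,
Vardy and Zeger \cite{avz} and Guruswami and Sudan \cite{gs01}. Our
contribution is the direct derivation of the identity from the axioms,
and its use as the only input to the geometric argument.
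Remark~\ref{rem:compare} gives a closer comparison.

We first apply the geometric argument to the overweight, where the
vectors can be written down at once, and recover the Plotkin bound of
\cite{ggrw}. The last section, which can be read independently of
this, proves the Johnson bound. No proof below depends on a cited
result.

\section{Preliminaries}

In what follows, $R$ is a finite ring with identity, not necessarily
commutative, $R^\times$ is its group of units, and $n$ is a positive
integer.

\begin{definition}
  A \emph{weight} is a function $w:R\to\mathbb{R}_{\geq0}$ with
  $w(0)=0$. For $x\in R^n$ we put $w(x)=\sum_{i=1}^n w(x_i)$. A
  \emph{code} is a non-empty subset $C\subseteq R^n$. For $d\geq0$, it
  has \emph{minimum distance at least $d$} if $w(x-y)\geq d$ for all
  distinct $x,y\in C$.
\end{definition}

We take the notion of homogeneity from \cite[Definition 6]{ggrw}.

\begin{definition}\label{def:hom}
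  A weight $w$ is \emph{homogeneous of average value $\gamma>0$} if
  \begin{itemize}
  \item[(H1)] $w(a)=w(b)$ whenever $Ra=Rb$, and
  \item[(H2)] $\sum_{a\in I}w(a)=\gamma|I|$ for every non-zero left
    ideal $I$ of $R$.
  \end{itemize}
\end{definition}

Such a weight exists exactly when $R$ is Frobenius, and on these rings
it makes no difference to require (H2) for principal left ideals only,
see \cite[Section 2]{bgh}. We will not need these facts.

We equip the space $\mathbb{R}^R$ of real functions on $R$ with the
inner product $\langle g,h\rangle=\sum_{a\in R}g(a)h(a)$, and write
$\one_A$ for the indicator function of $A\subseteq R$. Once a vector
$v_a\in\mathbb{R}^R$ has been chosen for each $a\in R$, we attach to a
word $x\in R^n$ the concatenation $v_x=(v_{x_1},\dots,v_{x_n})$, so
that $\langle v_x,v_y\rangle=\sum_i\langle v_{x_i},v_{y_i}\rangle$.
Both bounds use the following standard estimate.

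\begin{lemma}\label{lem:sum}
  Let $w$ be a weight and $\alpha$ a real number such that
  $\langle v_a,v_b\rangle\leq\alpha-w(a-b)$ for all $a,b\in R$. If
  $X\subseteq R^n$ is a code with $N$ words and minimum distance at
  least $d$, then
  $$
  \Big\|\sum_{x\in X}v_x\Big\|^2\;\leq\;N^2\alpha n-N(N-1)d.
  $$
\end{lemma}

\begin{proof}
  Sum the inequality $\langle v_x,v_y\rangle\leq\alpha n-w(x-y)$ over
  all $x,y\in X$.
\end{proof}

\section{The Plotkin Bound for the Overweight}

In this section $R$ is a finite local ring with maximal ideal
$J\neq\{0\}$, so that $R^\times=R\setminus J$. We set
$\eta=2\big(1-\frac{1}{|J|}\big)$ and note that $\eta\geq1$.

\begin{definition}
  The \emph{overweight} $W$ takes the value $0$ at zero, $1$ on the
  units, and $2$ on all other elements of $R$.
\end{definition}

\begin{theorem}[Plotkin bound, {\cite[Theorem 20]{ggrw}}]
  Let $R$ be a finite local ring with maximal ideal $J\neq\{0\}$, and
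  let $C\subseteq R^n$ be a code of minimum overweight distance at
  least $d$. If $d>n\eta$, then
  $$|C|\;\leq\;\frac{d}{d-n\eta}.$$
\end{theorem}

\begin{proof}
  Take $v_a=\sqrt2\,\big(\one_{\{a\}}-\frac{1}{|J|}\one_{a+J}\big)$.
  Then
  $$
  \langle v_a,v_b\rangle
  =2\cdot\one_{\{0\}}(a-b)-\frac{2}{|J|}\one_J(a-b)
  =\begin{cases}
    \eta & \text{if } a=b,\\
    \eta-2 & \text{if } a-b\in J\setminus\{0\},\\
    0 & \text{if } a-b\in R^\times.
  \end{cases}
  $$
  As $\eta\geq1$, this is at most $\eta-W(a-b)$ in each case.
  Lemma~\ref{lem:sum} gives $0\leq|C|n\eta-(|C|-1)d$, that is,
  $|C|(d-n\eta)\leq d$.
\end{proof}

\begin{remark}
  The partition into cosets of $J$ and the inequality $\eta\geq1$ are
  also the ingredients of the original proof. The vectors $v_a$
  replace its estimates for probability distributions
  \cite[Lemma 17, Propositions 18 and 19]{ggrw}.
\end{remark}

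\section{The Johnson Bound for the Homogeneous Weight}

We no longer assume that $R$ is local. From now on, $w$ is a
homogeneous weight of average value $\gamma$ on $R$.

\begin{definition}
  Let $\rho\geq0$. A code $C\subseteq R^n$ is
  \emph{$(\rho,L)$-list decodable} if, for each $y\in R^n$, at most
  $L$ words $x\in C$ satisfy $w(x-y)\leq\rho n$.
\end{definition}

We first restate (H1). This is the usual M\"obius inversion over
principal left ideals, as in \cite{gs00}, except that the coefficients
are not needed.

\begin{lemma}\label{lem:span}
  Let $f:R\to\mathbb{R}$ satisfy $f(a)=f(b)$ whenever $Ra=Rb$. Then
  $f$ lies in the span of the indicator functions of the left ideals
  of $R$.
\end{lemma}

\begin{proof}
  For a left ideal $I$ let $G_I=\{a\in R\mid Ra=I\}$, which may be
  empty. These sets partition $R$, and $f$ is constant on each of
  them. Moreover $\one_{G_I}=\one_I-\sum_{K\subsetneq I}\one_{G_K}$,
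  where $K$ runs over left ideals. By induction on $|I|$, every
  $\one_{G_I}$ lies in the span.
\end{proof}

The next proposition is the key step.

\begin{proposition}\label{prop:gram}
  There are vectors $v_a\in\mathbb{R}^R$, for $a\in R$, such that
  $$\langle v_a,v_b\rangle=\gamma-w(a-b)\qquad\text{for all }a,b\in R.$$
\end{proposition}

\begin{proof}
  Let $U$ be the span of the functions $\one_I$, where $I$ runs over
  the \emph{non-zero} left ideals. It is closed under the convolution
  $(g*h)(a)=\sum_{z\in R}g(z)h(a-z)$, because
  $\one_I*\one_K=|I\cap K|\,\one_{I+K}$.

  Put $f=\gamma-w$. By (H2), $f$ is orthogonal to $U$. By (H1) and
  Lemma~\ref{lem:span},
  $$f=\lambda\one_{\{0\}}+g\qquad\text{for some }\lambda\in\mathbb{R}
  \text{ and }g\in U.$$
  In particular, $f$ and $g$ are even functions. Now
  $h=f*g=\lambda g+g*g$ lies in $U$, hence so does $h*g$, and
  $$
  \langle h,h\rangle=\sum_{a,z\in R}f(z)\,g(a-z)\,h(a)
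  =\langle f,h*g\rangle=0.
  $$
  Thus $h=0$, and therefore
  \begin{equation}\label{eq:idem}
    f*f=\lambda f+h=\lambda f.
  \end{equation}
  Evaluating at $0$ gives
  $\lambda\gamma=\langle f,f\rangle\geq\gamma^2$, so $\lambda>0$. The
  functions $v_a(z)=f(z-a)/\sqrt\lambda$ then satisfy
  $\langle v_a,v_b\rangle=(f*f)(a-b)/\lambda=f(a-b)$.
\end{proof}

\begin{theorem}[Johnson bound, {\cite[Theorem 26]{ggrw}}]\label{thm:johnson}
  Let $R$ be a finite Frobenius ring with a homogeneous weight $w$ of
  average value $\gamma$. Let $C\subseteq R^n$ be a code of minimum
  distance at least $d$, and let $0\leq\rho\leq\gamma$. Then $C$ is
  $(\rho,d\gamma n)$-list decodable in each of the following cases:
  \begin{itemize}
  \item[i)] $\gamma n(d-\gamma n)\geq1$,
  \item[ii)] $\rho\leq\gamma-\sqrt{(\gamma-\frac dn)\gamma+\frac1{n^2}}$,
    the square root being real.
  \end{itemize}
\end{theorem}

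\begin{proof}
  Fix $y\in R^n$, let $X=\{x\in C\mid w(x-y)\leq\rho n\}$, and assume
  that $N=|X|$ is positive, as there is nothing to prove otherwise.
  With the vectors of Proposition~\ref{prop:gram}, put
  $s=\sum_{x\in X}v_x$. Then $\|v_y\|^2=\gamma n$ and
  $$
  \langle s,v_y\rangle=\sum_{x\in X}\big(\gamma n-w(x-y)\big)
  \geq Nn(\gamma-\rho)\geq0.
  $$
  The Cauchy-Schwarz inequality and Lemma~\ref{lem:sum} give
  $$
  N^2n^2(\gamma-\rho)^2\leq\gamma n\,\|s\|^2
  \leq\gamma n\big(N^2\gamma n-N(N-1)d\big).
  $$
  After division by $N$, this reads
  $$
  N\big[\,n^2(\gamma-\rho)^2+\gamma n(d-\gamma n)\,\big]\leq d\gamma n.
  $$
  The bracket is at least $1$. This is immediate in case i), while in
  case ii) we have $n^2(\gamma-\rho)^2\geq\gamma n(\gamma n-d)+1$.
  Hence $N\leq d\gamma n$.
\end{proof}

\begin{remark}
  The estimates that \cite{ggrw} quotes from \cite{gr04} also follow.
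  For any code $C$ with $M$ words and $s=\sum_{x\in C}v_x$,
  Proposition~\ref{prop:gram} gives
  $$\sum_{x,y\in C}w(x-y)=M^2\gamma n-\|s\|^2.$$
  From $\|s\|^2\geq0$ we get the Plotkin bound $M\leq d/(d-\gamma n)$
  for codes of minimum distance $d>\gamma n$, which is
  \cite[Theorem 2.2]{gr04}. If all codewords have weight at most
  $\omega\leq\gamma n$, then
  $\langle s,v_{(0,\dots,0)}\rangle\geq M(\gamma n-\omega)$. By
  Cauchy-Schwarz, the sum is then at most
  $2M^2\omega-M^2\omega^2/(\gamma n)$, which is the upper estimate in
  \cite[Corollary 3.3]{gr04}.
\end{remark}

\begin{remark}\label{rem:compare}
  Proposition~\ref{prop:gram} can be deduced from earlier work in two
  ways. First, it follows from the formula
  $$
  w(a)=\gamma\Big(1-\frac1{|R^\times|}\sum_{u\in R^\times}\chi(ua)\Big)
  $$
  of \cite{ho01}, where $\chi$ is a generating character. For this
  one has to show that $\chi$ exists, that any two generators of a
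  principal left ideal differ by a unit, and that the axioms determine
  the weight. Second, \eqref{eq:idem} is equivalent to the case $I=R$,
  $r=1$ of \cite[Proposition 4]{ho14}, apart from the value
  $\lambda=\gamma|R|/|R^\times|$ found there. That proof uses the
  uniqueness of the weight and the fact that (H2) extends to all
  cosets of non-zero ideals, and it evaluates the constant with
  characters.

  In the proof above, Lemma~\ref{lem:span} and the equation
  $\langle h,h\rangle=0$ take the place of all these results. The
  Frobenius property in Theorem~\ref{thm:johnson} serves only to
  ensure that there is a weight as in Definition~\ref{def:hom} to
  which the theorem applies.
\end{remark}

\end{document}
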